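# Independent randomization nearly matches central scheduling in radar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized multi-agent reinforcement learning (MARL) methods for radar power allocation optimize over product policies, in which each radar randomizes on its own. A central scheduler can do better by making radars take turns. We determine how much better. For $n$ radars obeying the radar range equations with equal noise levels and cross-correlations, the worst-case ratio between the average SINR thresholds attainable with and without a scheduler is bounded on a line, is $(1+o(1))\ln\ln n/\ln\ln\ln n$ in the plane, and is $(2/\pi^2+o(1))\ln n/\ln\ln n$ in space. The upper bounds hold for every placement and for all radars simultaneously. They use no communication and no additional power. In a static scene, the same ratio marks the point where the worst-case Lagrangian duality gap of power minimization changes from negligible to infinite. For sum-of-SINRs maximization, the loss is bounded independently of $n$.

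## I. Introduction

Scalable MARL restricts each agent to information from a small neighborhood [2], and the cost of this restriction has been bounded for several classes of networked systems [3]. Suttle, Sharma and Sadler [1] brought this approach to radar networks. They posed power allocation as a constrained multi-agent Markov decision process (MDP), bounded the error of local gradient estimates, and proposed saddle point algorithms for the resulting Lagrangians. Their formulation contains a second restriction, which remains even when every radar observes the global state: the radars randomize independently. Under constraints this matters. The duality gap is zero for a single agent [4], but it can be positive for product policies [5].

For signal-to-interference-plus-noise ratio (SINR) constraints, the issue is the value of time sharing. Conditions under which feasible SINR regions are convex have been studied extensively [6], [7], but the region is already nonconvex for two nearby radars. The closest quantitative results we know concern links that succeed only when their instantaneous SINR exceeds a threshold. In that model, random access approximates the shortest schedule within $O(\log^2 n)$ [8], improved to $O(\log n)$ in [9], and a distributed protocol sustains an $\Omega(1/\log^2 n)$ fraction of the throughput region [10]. These results do not cover the average SINR constraints of [1].

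In this paper, we ask what fraction of a scheduler's average SINR can be guaranteed to every radar by independent randomization. We answer the question by treating the power control equation as a discrete Schrödinger equation. Frazier, Nazarov and Verbitsky [11, Thm. 3.1] bounded the solutions of such equations above and below by exponentials of a potential, with different constants in the two exponents. For the radar kernel at weak coupling we prove a version in which both constants tend to one, and we compute the largest potential that a schedule can generate.

Our contributions are the following: (i) we convert any scheduler into an on-off product policy that loses only the factor stated in the abstract; (ii) we construct networks showing that this factor is optimal, including its leading constant; (iii) we prove a constant-factor guarantee for the sum of SINRs. We also note that a classical iteration finds the best product policy for power minimization in a static scene.

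## II. Problem Formulation

We first normalize the system model of [1], and then define the policy classes to be compared.

### A. Radar network model

A set $\mathcal N$ of at most $n$ radars occupies distinct fixed points $x_i\in\mathbb R^D\subseteq\mathbb R^3$, where $D\in\{1,2,3\}$. The target is at $z\in\mathbb R^3$. Write $d_{ij}=|x_i-x_j|$ and $R_i=|x_i-z|$. Radar $i$ has local state $s^i=(z,\xi^i)$, where $\xi^i$ describes local effects such as cross section fluctuations. It selects a power $a^i\in[0,1]$ and receives the SINR

$$
r^i(s,a)=\frac{h_i(s^i)\,a^i}{1+I_i},\qquad I_i=\sum_{j\ne i}g_{ji}(s)\,a^j. \tag{1}
$$

Here all gains have been divided by the receiver's noise power, which we take to be fixed.

By the range equations, the echo gain $h_i>0$ is proportional to the cross section times $R_i^{-4}$. The gain $g_{ji}$ is the sum of a direct term proportional to $d_{ij}^{-2}$ and a bistatic term proportional to $R_i^{-2}R_j^{-2}$. Both terms carry the cross-correlation coefficient of the two waveforms.

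### B. Constrained multi-agent MDP formulations

As in [1], the state process is ergodic and unaffected by the powers. Long-run averages are therefore stationary expectations, and we write $J_{r^i}=\mathbb E\,r^i$ and $J_{c^i}=\mathbb E\,a^i$.

A *scheduler* is an arbitrary kernel $\Pi(da\mid s)$. A *product policy* has the form $\prod_i\pi^i(da^i\mid s)$. It is *local* if $\pi^i$ depends only on $s^i$, and *on-off* if every $a^i\in\{0,1\}$. The $\kappa$-hop policies of [1] lie between the local policies and all product policies, so our bounds apply for every $\kappa$. We impose no parameterization.

Both problems of [1] have regional budgets $\sum_{j\in\mathcal N_\kappa(i)}J_{c^j}\le u^i$, where $\mathcal N_\kappa(i)$ is the $\kappa$-hop neighborhood of $i$. Subject to these budgets, the problems are

$$
\max\ \sum_i J_{r^i}, \tag{$P^{\max}$}
$$

$$
\min\ \sum_i J_{c^i}\quad\text{subject to}\quad J_{r^i}\ge\gamma_{\min}\ \text{ for all } i. \tag{$P^{\min}$}
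$$

Let $\gamma^{\rm sch}$ and $\gamma^{\rm prod}$ be the suprema of the thresholds for which $(P^{\min})$ is feasible over schedulers and over product policies, respectively. A scene is *static* if it has only one state.

## III. Independent randomization nearly matches scheduling

In this section, we relate the two policy classes to the duality gap, establish the estimates that we need, and then prove the main results.

### A. The Time Sharing Issue

Consider a static scene. The Lagrangian of either problem is affine in the joint law of $a$, so its optimum is attained at a deterministic allocation. The dual function is thus the same for product policies and for schedulers. The vectors $(J_{r^i},J_{c^i})_i$ attained by schedulers form a compact convex set. By the minimax theorem, *the dual value equals the optimal value over schedulers*. The duality gap is therefore exactly the loss from independent randomization.

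For general gains this loss is large. Take all $h_i=1$, and let one radar have arbitrarily large mutual gains with $n-1$ others that do not interfere among themselves. Alternation gives everyone average SINR $1/2$. A product policy reaching $\gamma$ needs $(1-\gamma)^{n-1}\ge\gamma$ in the limit, so $\gamma=O(\ln n/n)$.

We will also use the following *on-off reduction*. The reward (1) is convex in each $a^j$ separately. In a static scene, replacing each factor of a product policy by the Bernoulli law with the same mean therefore preserves all costs and lowers no $J_{r^i}$.

### B. Signal Attenuation and Potentials

Assumption 1 excludes the preceding example by requiring the cross-correlations to be comparable. Assumption 2 allows the scheduler to exploit fluctuations that only one radar observes.

**Assumption 1 (Range Equations).** There are $\Lambda\ge1$ and $\beta\ge0$ such that, for all $s$ and $i\ne j$,

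$$
d_{ij}^{-2}\le g_{ji}(s)\le \Lambda d_{ij}^{-2}+\frac{\beta}{(1+R_i^2)(1+R_j^2)}.
$$

**Assumption 2 (Local Fluctuations).** Each $h_i$ is bounded, and under the stationary law the $\xi^i$ are independent given $z$.

*Remark 1.* With equal noise levels and cross-correlations, a choice of length unit gives $\Lambda=1$. The constant $\beta$ is finite when cross sections are bounded above and target ranges are bounded below, as in [1]. No minimum spacing between radars is assumed.

For $D=2,3$, define

$$
P_n=\begin{cases}\ln\ln n,&D=2,\\[2pt] \dfrac{2}{\pi^2}\ln n,&D=3,\end{cases}
\qquad\qquad \Gamma_n=\frac{P_n}{\ln P_n}.
$$

Fix an accuracy parameter $\delta\in(0,1]$. Terms $o(1)$ may depend on $\delta,\Lambda,\beta$, but not on the placement. Define

$$
K(x,y)=\frac1{\delta^{-1}+|x-y|^2},\qquad K_{ij}=K(x_i,x_j),\qquad K\mu(x)=\sum_jK(x,x_j)\mu_j.
$$

Diagonal terms are included, and products of vectors are taken coordinatewise. For any center $x$, the numbers $\rho_i=K(x,x_i)^{-1/2}\ge 1$ satisfy

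$$
\rho_j-\rho_i\le K_{ij}^{-1/2}\le\rho_j+\rho_i, \tag{2}
$$

because $K(\cdot,x_j)^{-1/2}$ is 1-Lipschitz and $|x-x_i|\le\rho_i$.

The kernel $K(x,y)=\int_0^\infty e^{-t/\delta}e^{-t|x-y|^2}dt$ is a mixture of Gaussians. Hence $K(x,y)=\langle k_x,k_y\rangle$ for vectors $k_x$ in a Hilbert space. Call a vector $\mu\ge0$ *admissible* if

$$
\sum_i\mu_i\langle f,k_{x_i}\rangle^2\le\|f\|^2\quad\text{for all } f. \tag{3}
$$

Equivalently, the matrix $[\sqrt{\mu_i}K_{ij}\sqrt{\mu_j}]$ has norm at most one. By (3), the admissible set is closed, convex, and stable under decreasing coordinates. This use of positive semidefiniteness is familiar in power control [6].

**Lemma 1.** (i) Under Assumption 1, the vector with entries $a^i/[(1+\delta)(1+I_i)]$ is admissible for every $(s,a)$.

(ii) If $\mu$ is admissible, then $\sum_{i:\rho_i\le r}\mu_i\le4r^2$ for every center and every $r>0$.

*Proof.* Let $\nu_i=a^i/(1+(Ka)_i)$. The nonnegative matrix $[K_{ij}\nu_j]$ maps the positive vector $1+Ka$ to $Ka$, so its spectral radius is at most one. It has the same nonzero eigenvalues as $[\sqrt{\nu_i}K_{ij}\sqrt{\nu_j}]$, so $\nu$ is admissible. Part (i) follows from $1+(Ka)_i\le1+\delta+I_i$.

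For (ii), let $M$ be the sum in question. By (2), $K_{ij}\ge1/(4r^2)$ on the indices involved. Testing the symmetric matrix on the restriction of $\sqrt\mu$ to these indices gives $M^2/(4r^2)\le M$. ∎

The dimension enters the upper bound only through the next estimate.

**Lemma 2.** Let $\mu$ be admissible with $\sum_i\mu_i\le n$. Then $\sup_{x\in\mathbb R^3}K\mu(x)$ is at most a constant $C(\delta)$ if $D=1$, and at most $(1+o(1))P_n$ if $D=2,3$.

*Proof.* Projecting $x$ onto $\mathbb R^D$ does not decrease $K\mu(x)$, so after a translation we may take $x=0$. Put $M(r)=\sum_{|x_i|\le r}\mu_i$. Then

$$
K\mu(0)=\int_0^\infty \frac{2r\,M(r)}{(\delta^{-1}+r^2)^2}\,dr. \tag{4}
$$

For a bounded, compactly supported $\psi\ge0$ on $\mathbb R^D$, write $K\psi(x)=\int K(x,y)\psi(y)dy$. Taking $f=\int k_y\psi(y)dy$ in (3) gives

$$
\sum_i\mu_i\,K\psi(x_i)^2\le\int\psi\,K\psi. \tag{5}
$$

**Case 1: $D=1$.** For $r\ge1$, let $\psi$ be the indicator of $[-2r,2r]$. Then $K\psi$ is bounded above everywhere, and bounded below on $[-r,r]$, by positive constants depending only on $\delta$. Thus $M(r)=O(r)$, and (4) is bounded.

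**Case 2: $D=2$.** Let $\psi$ be the indicator of the disc of radius $r+r/\ln r$. The integral of $K(0,\cdot)$ over the centered disc of radius $L$ is $\pi\ln(1+\delta L^2)$. As $r\to\infty$, we therefore have $K\psi\ge(2\pi-o(1))\ln r$ on the disc of radius $r$, and $K\psi\le(2\pi+o(1))\ln r$ on the support of $\psi$. By (5),

$$
M(r)\le(1+o(1))\frac{r^2}{2\ln r}.
$$

In (4), use Lemma 1(ii) for bounded $r$, this estimate up to $r=\sqrt n$, and $M(r)\le n$ afterwards. The total is at most $(1+o(1))\ln\ln n$.

**Case 3: $D=3$.** The Fourier transforms of $|x|^{-2}$ and $|x|^{-1}$ are $2\pi^2/|k|$ and $4\pi/|k|^2$. This gives the classical Riesz composition formula

$$
\int_{\mathbb R^3}\frac{dy}{|y|^2|x-y|^2}=\frac{\pi^3}{|x|}. \tag{6}
$$

Let $\ell=\ln n$, and let $\psi(y)=|y|^{-2}$ on $1\le|y|\le\ell\sqrt n$ and zero elsewhere. By (6), $\int\psi K\psi\le4\pi^4\ln(\ell\sqrt n)$. For $\ell\le|x|\le\sqrt n$, rescaling by $|x|$ gives

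$$
|x|\,K\psi(x)\ge\int_{1/\ell\le|y|\le\ell}\frac{dy}{|y|^2(\delta^{-1}\ell^{-2}+|e-y|^2)}=\pi^3-o(1),
$$

where $e$ is a unit vector. By (5), the radars in this range contribute at most $(4/\pi^2+o(1))\ln(\ell\sqrt n)$ to $K\mu(0)$. Those with $|x_i|<\ell$ contribute $O(\ln\ell)$ by Lemma 1(ii), and those with $|x_i|>\sqrt n$ contribute at most one. ∎

When radars raise their duty cycles to compensate for one another, interference grows exponentially in the potential $K\mu$. The next lemma identifies the rate. Ordering points by distance is an idea from [11], and for Green kernels the lower estimate has a classical counterpart discussed there.

**Lemma 3.** There is $\varepsilon_0(\delta)\in(0,1)$ such that the following hold for all admissible $\mu$, all $0<\varepsilon\le\varepsilon_0$, and all $x\in\mathbb R^3$.

(i) The solution of $v=1+\varepsilon K(\mu v)$ satisfies $v(x)\le\frac4\delta\exp\big((1+\delta)\varepsilon K\mu(x)\big)$.

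(ii) If $p\ge0$ and $p_i\ge\varepsilon\mu_i(1+(Kp)_i)$ for all $i$, then $1+Kp(x)\ge\exp\big((1-\delta)\varepsilon K\mu(x)\big)$.

*Proof.* The solution in (i) is given by a convergent Neumann series. In both parts we may discard indices with $\mu_i=0$. Take $x$ as center, order the indices so that $\rho_1\ge\rho_2\ge\cdots$, and set

$$
\omega_i=\mu_i/\rho_i^2,\qquad \Omega_i=\sum_{j\le i}\omega_j,\qquad U=K\mu(x)=\sum_i\omega_i.
$$

By Lemma 1(ii), each shell $A_k=\{i:2^k\le\rho_i<2^{k+1}\}$ has total $\omega$-weight at most 16.

Let $m$ be a large integer, to be chosen in terms of $\delta$. Call $j\in A_l$ *remote* for $i\in A_k$ if $l>k+m$. In that case $j<i$, and (2) gives

$$
(1+2^{-m})^{-2}\le K_{ij}\rho_j^2\le(1-2^{-m})^{-2}. \tag{7}
$$

**Part (i).** Let $\lambda=(1+\delta)\varepsilon$, and assume $\lambda\le1/32$. Put $f_i=\sqrt{\omega_i}\,e^{-\lambda\Omega_i}$ and $y_i=f_i\,v(x_i)$. Then $y=f+\varepsilon By$, where

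$$
B_{ij}=e^{-\lambda(\Omega_i-\Omega_j)}\,\frac{\rho_j}{\rho_i}\,\sqrt{\mu_i}K_{ij}\sqrt{\mu_j}.
$$

Write $B=B'+B''$, where $B'$ contains the remote pairs. By (7),

$$
B'_{ij}\le(1-2^{-m})^{-2}\sqrt{\omega_i\omega_j}\,e^{-\lambda(\Omega_i-\Omega_j)}\,\mathbf 1\{j<i\}.
$$

Comparison with integrals, using $\omega_j\le16$, yields

$$
\sum_{j<i}\omega_je^{-\lambda(\Omega_i-\Omega_j)}\le\frac{e^{16\lambda}}\lambda,\qquad
\sum_{i>j}\omega_ie^{-\lambda(\Omega_i-\Omega_j)}\le\frac1\lambda.
$$

The Schur test with the vector $\sqrt\omega$ now gives $\|B'\|\le(1-2^{-m})^{-2}e^{16\lambda}/\lambda$.

Split $B''$ according to $q=k-l\ge-m$, where $i\in A_k$ and $j\in A_l$. For fixed $q$, the entries $\sqrt{\mu_i}K_{ij}\sqrt{\mu_j}$ form a direct sum of submatrices of a matrix of norm at most one. On these entries, $\rho_j/\rho_i\le2^{1-q}$ and $|\Omega_i-\Omega_j|\le16(|q|+1)$. Since all entries are nonnegative,

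$$
\|B''\|\le\sum_{q\ge-m}2^{1-q}e^{(|q|+1)/2}=:C_m<\infty.
$$

We have $\varepsilon/\lambda\le1-\delta/2$. Choosing $m$ large and then $\varepsilon_0$ small therefore ensures $\varepsilon\|B\|\le1-\delta/3$. Also $\|f\|^2\le1/(2\lambda)$, so $\|y\|\le3/(\delta\sqrt{2\lambda})$. By the Cauchy-Schwarz inequality and one more integral comparison,

$$
v(x)-1=\varepsilon\sum_i\sqrt{\omega_i}\,e^{\lambda\Omega_i}y_i
\le\varepsilon\cdot\frac{e^{16\lambda}e^{\lambda U}}{\sqrt{2\lambda}}\cdot\frac3{\delta\sqrt{2\lambda}}
\le\frac3\delta e^{\lambda U}.
$$

**Part (ii).** Now let $\lambda=(1-\delta)\varepsilon$. Choose $m$ and $\varepsilon_0$ so that also $(1+2^{-m})^{-2}e^{-16(m+1)\varepsilon_0}\ge1-\delta$. Put $\sigma_i=1+\sum_{j\le i}p_j/\rho_j^2$. We show by induction that $\sigma_i\ge e^{\lambda\Omega_i}$, starting from $\sigma_0=1$.

The indices remote for $i$ are $1,\dots,i'$, for some $0\le i'<i$ with $\Omega_i-\Omega_{i'}\le16(m+1)$. By (7) and the induction hypothesis,

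$$
\sigma_i-\sigma_{i-1}\ge\varepsilon\omega_i(1+2^{-m})^{-2}\sigma_{i'}
\ge\lambda\omega_ie^{\lambda\Omega_i}\ge e^{\lambda\Omega_i}-e^{\lambda\Omega_{i-1}}.
$$

This completes the induction. The last $\sigma_i$ equals $1+Kp(x)$. ∎

It remains to account for very close radars and for the bistatic path. Given $z$, define

$$
b_i=K(z,x_i),\qquad \beta'=\beta/\delta^2,\qquad \widetilde K_{ij}=\Lambda K_{ij}+\beta'b_ib_j,\qquad\theta=\delta^3/16.
$$

**Lemma 4.** Let Assumptions 1 and 2 hold, fix $z$, and let $\mu$ be admissible with entries at most one.

(i) If a local on-off policy has duty cycles $p_j=\mathbb E[a^j\mid z]\le\theta\mu_j$, then

$$
\mathbb E\Big[\frac1{1+I_i}\,\Big|\,s^i,a^i\Big]\ge\frac{(1+\delta)^{-2}}{1+(\widetilde Kp)_i}.
$$

(ii) Suppose that $D\in\{2,3\}$, $n\ge n_0(\delta,\Lambda,\beta)$ and $0<\varepsilon\le(1+\delta)^{-3}/(\Lambda\Gamma_n)$. Then $w=1+\varepsilon\widetilde K(\mu w)$ has a positive solution with

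$$
\varepsilon w_i\le\theta\ \text{ for all }i,\qquad \sum_i\mu_iw_i\le(1+\delta)\sum_i\mu_i.
$$

For $D=1$, the same holds for all $n$ when $\varepsilon$ is below a positive constant depending only on $\delta,\Lambda,\beta$.

*Proof.* **Part (i).** By Lemma 1(ii), the radars within distance $1/\delta$ of $x_i$ have total $\mu$-mass at most $8/\delta^2$. Those other than $i$ are therefore all off with probability at least $1-\delta/2\ge(1+\delta)^{-1}$. For every remaining $j$, Assumption 1 gives $g_{ji}(s)\le(1+\delta)\widetilde K_{ij}$. Given $z$, the pairs $(\xi^j,a^j)$ are independent. Applying Jensen's inequality to the remaining radars proves the claim.

**Part (ii).** We may assume that $\varepsilon(\Lambda+\beta')\le\delta/4$ and $\Lambda\varepsilon\le\varepsilon_0$. The operator $Tf=K(\mu f)$ has norm at most one on $\ell^2(\mu)$. By (3), $\|K(x,\cdot)\|_\mu\le1$ for every $x$. In particular, $\|b\|_\mu\le1$ and $\|Tf\|_\infty\le\|f\|_\mu$.

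The Neumann series for $w$ thus converges, and $\|w\|_\mu\le(1+\delta)\|1\|_\mu$. The Cauchy-Schwarz inequality gives the bound on $\sum_i\mu_iw_i$.

Let $G=(1-\Lambda\varepsilon T)^{-1}$, $v=G1$ and $\tau=\varepsilon\langle b,w\rangle_\mu$, so that $w=v+\beta'\tau\,Gb$. We have $\|Gb\|_\mu\le2$, and $Gb=b+\Lambda\varepsilon TGb\le2$ pointwise. Since $\Lambda\varepsilon\langle b,v\rangle_\mu=v(z)-1$, it follows that $\tau\le v(z)+2\beta'\varepsilon\tau$. Hence $\tau\le2v(z)$, and

$$
w_i\le(1+4\beta')\sup_x v(x).
$$

For $D=2,3$ and large $n$, Lemmas 2 and 3(i) give

$$
\sup_xv(x)\le\frac4\delta\exp\big((1+\delta)^2\Lambda\varepsilon P_n\big)\le\frac4\delta P_n^{1/(1+\delta)}.
$$

As $\varepsilon\le(\ln P_n)/P_n$, we obtain $\varepsilon w_i=o(1)$. For $D=1$, the same lemmas bound $v$ by a constant, so a small constant $\varepsilon$ suffices. ∎

### C. Power Minimization with SINR Threshold

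We can now prove the two halves of the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $D\in\{2,3\}$, and fix $\eta\in(0,1)$. For $n\ge n_0(\eta,\Lambda,\beta)$ and

$$
0<t\le\frac{1-\eta}{\Lambda\Gamma_n},
$$

the following hold.

(i) For every scheduler $\Pi$, there is a local on-off product policy $\pi$ with

$$
J_{r^i}(\pi)\ge t\,J_{r^i}(\Pi)\quad\text{and}\quad J_{c^i}(\pi)\le J_{c^i}(\Pi)\qquad\text{for all } i.
$$

In particular, $\gamma^{\rm prod}\ge t\,\gamma^{\rm sch}$ for any regional budgets.

(ii) In a static scene with $\gamma_{\min}=t\,\gamma^{\rm sch}$, the value of $(P^{\min})$ over product policies is at most $1+\eta$ times its dual value.

For $D=1$, both statements hold for all $n$ when $t$ is below a positive constant depending only on $\eta,\Lambda,\beta$.

*Proof.* Choose $\delta$ with $(1+\delta)^6\le1+\eta$, and set $\varepsilon=(1+\delta)^3t$. Then Lemma 4(ii) applies.

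**Part (i).** Define

$$
\hat\mu_i(s^i)=\frac1{1+\delta}\,\mathbb E_\Pi\Big[\frac{a^i}{1+I_i}\,\Big|\,s^i\Big],\qquad \mu_i=\mathbb E[\hat\mu_i(s^i)\mid z].
$$

For each $z$, the vector $\mu$ is admissible by Lemma 1(i) and convexity. Let $w=w(z)$ be given by Lemma 4(ii). Under $\pi$, radar $i$ transmits at full power with probability $\varepsilon w_i\hat\mu_i(s^i)$ and is otherwise silent.

Since $\varepsilon w_i\le\theta<1$, this is a valid probability, and no radar's average power increases. The duty cycles $p=\varepsilon w\mu$ satisfy $p\le\theta\mu$ and $1+\widetilde Kp=w$. Lemma 4(i) gives

$$
\mathbb E_\pi[r^i\mid s^i]\ge h_i(s^i)\,\varepsilon w_i\hat\mu_i(s^i)\,\frac{(1+\delta)^{-2}}{w_i}=t\,\mathbb E_\Pi[r^i\mid s^i].
$$

**Part (ii).** By compactness, some scheduler $\Pi$ attains $\gamma^{\rm sch}$ within the budgets. The vector $\mu_i=\gamma^{\rm sch}/((1+\delta)h_i)$ is dominated by the vector of Part (i). It is therefore admissible, and $\mu_i\le J_{c^i}(\Pi)$.

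Applying the same construction to this vector gives a feasible policy with total power

$$
\varepsilon\sum_i\mu_iw_i\le(1+\delta)^3\sum_i\gamma_{\min}/h_i.
$$

Every feasible scheduler has $J_{c^i}\ge\gamma_{\min}/h_i$ by (1). The claim follows from Section III-A. ∎

The guarantee in (i) holds conditionally on the local state, so it applies at each target position separately. To show that it cannot be improved, we need networks that attain the bound of Lemma 2.

**Lemma 5.** For $D=2,3$, there are sets $S_n\subset\mathbb R^D$ of fewer than $n$ points such that $\min_{x\in S_n}|x|\to\infty$ and

$$
\sum_{x\in S_n}\frac{\nu(x)}{|x|^2}\ge(1-o(1))P_n,\qquad\text{where}\quad \nu(x)=\Big(1+\sum_{y\in S_n\setminus\{x\}}|x-y|^{-2}\Big)^{-1}. \tag{8}
$$

*Proof.* Let $S$ be a Poisson process whose intensity $\psi$ is supported in $|y|\ge1$ and has total mass $o(n)$. Put $I(x)=\sum_{y\in S}|x-y|^{-2}$. The Mecke formula [12] states that $\mathbb E\sum_{x\in S}F(x,S\setminus\{x\})=\int\mathbb E F(x,S)\psi(x)dx$ for $F\ge0$. The expected sum in (8) is thus

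$$
\int\frac{\psi(x)}{|x|^2}\,\mathbb E\frac1{1+I(x)}\,dx. \tag{9}
$$

The sum is at most $|S|$, so by the Poisson tail bound the event $|S|\ge n$ contributes $o(1)$. It suffices to bound (9) from below.

**Case 1: $D=3$.** Take $\psi(y)=\sqrt n\,|y|^{-2}$ on $\ln n\le|y|\le\sqrt n/\ln n$. Its mass is at most $4\pi n/\ln n$. By (6), $\mathbb EI(x)\le\pi^3\sqrt n/|x|$, and this bound tends to infinity uniformly on the support. By Jensen's inequality, (9) is at least

$$
(1-o(1))\int_{\operatorname{supp}\psi}\frac{dx}{\pi^3|x|^3}=(1-o(1))\frac2{\pi^2}\ln n.
$$

**Case 2: $D=2$.** Fix $q\ge2$, put $\ell=\frac13\ln n$, and take $\psi(y)=(\ell/\ln|y|)^q$ on $(\ln\ell)^2\le\ln|y|\le\ell$. On the support $1\le\psi\le\ell^q$, so the mass is $o(n)$.

Fix $x$ in the support and let $\tau=\ln|x|$. With probability $1-o(1)$, no point lies within $\ell^{-q}$ of $x$. The points outside that disc are independent of this event. Uniformly in $x$, their mean contribution to $I(x)$ is at most

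- $4\pi\tau^{-q}\psi(x)$ from $|y|<\tau^{-q}|x|$, where $|x-y|\ge|x|/2$;
- $(1+o(1))\,2\pi\psi(x)\ln(2\tau|x|\ell^q)=(1+o(1))\,2\pi\tau\psi(x)$ from $\tau^{-q}|x|\le|y|\le\tau|x|$, where $\psi(y)\le(1+o(1))\psi(x)$;
- $(1+o(1))\,2\pi\int_\tau^\infty(\ell/r)^q\,dr=(1+o(1))\,2\pi\tau\psi(x)/(q-1)$ from $|y|>\tau|x|$.

Since $\tau\psi(x)\to\infty$, Jensen's inequality shows that (9) is at least

$$
\Big(1-\frac1q-o(1)\Big)\int_{\operatorname{supp}\psi}\frac{dx}{2\pi|x|^2\ln|x|}=\Big(1-\frac1q-o(1)\Big)\ln\ln n.
$$

Letting $q\to\infty$ sufficiently slowly completes the proof. ∎

**Theorem 2.** Let $D\in\{2,3\}$ and $\eta\in(0,1)$. For all large $n$, there is a static scene with at most $n$ radars, gains $g_{ji}=d_{ij}^{-2}$, and nonbinding budgets, in which

$$
\gamma^{\rm prod}\le\frac{1+\eta}{\Gamma_n}\,\gamma^{\rm sch}.
$$

For $D=2$, all echo gains $h_i$ can be taken equal.

*Proof.* Choose $\delta<1/2$ so that $\big(\frac{1-\delta}{1+\delta}\big)^2(1+\eta)>1+\eta/2$. Place a radar at each $x_i\in S_n$, with $h_i=1/((1-\delta)\nu(x_i))$. Add radar $0$ at the origin, with $h_0=1/\delta$.

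Consider the scheduler that turns on exactly the radars of $S_n$ with probability $1-\delta$, and otherwise turns on only radar $0$. It gives every radar average SINR one, so $\gamma^{\rm sch}\ge1$.

Suppose a product policy gives every radar at least $t=(1+\eta)/\Gamma_n$. Write $p_i=\mathbb Ea^i$ and $\phi_i=\mathbb E(1+I_i)^{-1}$, so that $J_{r^i}=h_ip_i\phi_i$. The variable $X=\sum_{j\ne i}K_{ij}a^j$ is at most $I_i$. It is a sum of independent terms in $[0,\delta]$, so its variance is at most $\delta\bar X$, where $\bar X=\mathbb EX$. Consequently,

$$
\phi_i\le\mathbb E\frac1{1+X}=\frac1{1+\bar X}+\mathbb E\frac{(X-\bar X)^2}{(1+\bar X)^2(1+X)}\le\frac{1+\delta}{1+\bar X}\le\frac{(1+\delta)^2}{1+(Kp)_i}. \tag{10}
$$

Let $\mu_i=\nu(x_i)/(1+\delta)$ on $S_n$, and let $\mu_0=0$. This vector is admissible by Lemma 1(i), and $K\mu(0)\ge(1-o(1))P_n/(1+\delta)$ by Lemma 5. By (10), the SINR constraints imply

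$$
p_i\ge\varepsilon\mu_i\big(1+(Kp)_i\big),\qquad \varepsilon=t\,\frac{1-\delta}{1+\delta}.
$$

Lemma 3(ii) and the choice of $\delta$ give $1+Kp(0)\ge P_n^{1+\eta/2}$ for large $n$. Applying (10) to radar $0$ yields

$$
t\le h_0\phi_0\le4\delta^{-1}P_n^{-1-\eta/2}.
$$

For large $n$ this contradicts $t\ge1/P_n$, which proves the first claim.

For the second claim, first delete from $S_n$ the points with $\nu(x)<1/n$. This removes at most one from the sum in (8), and it does not decrease the remaining values of $\nu$. We may thus assume $1\le h_i\le2n$.

Replace radar $i$ by $N_i=\lfloor n^2/h_i\rfloor$ copies, each with echo gain $n^2$, and let their positions tend to $x_i$. The rewards converge for each of the finitely many on-off patterns. In the limit, a copy earns nothing unless it is the only active member of its group.

Let the scheduler activate a uniformly random copy of each radar that it previously activated. In the limit, every copy receives average SINR $n^2/(N_ih_i)\ge1$.

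Conversely, take a product policy for the copies, which we may assume to be on-off. Declare radar $i$ on exactly when one of its copies, and no other, is on. This defines a product policy for the original scene that creates no more interference. If its average SINRs are $J_{r^i}$, the copies of $i$ receive at most $n^2J_{r^i}/h_i$ in total. One of them therefore receives at most $(1+O(1/n))J_{r^i}$.

For sufficiently close copies, the bound on $\gamma^{\rm prod}/\gamma^{\rm sch}$ thus persists up to a factor $1+o(1)$. There are at most $n^3$ copies, and $\Gamma_{\lfloor n^{1/3}\rfloor}\sim\Gamma_n$ for $D=2$. Running the construction with $\lfloor n^{1/3}\rfloor$ and $\eta/2$ in place of $n$ and $\eta$ completes the proof. ∎

*Remark 2.* These scenes are limits of scenes with an actual target. Let the target hover at altitude $H$, with cross sections proportional to $h_i$. As $H\to\infty$, the bistatic gains vanish and the echo gains become proportional to $h_i$. The ratio $\gamma^{\rm prod}/\gamma^{\rm sch}$ is continuous in the gains and unchanged by a common scaling of the echo gains. The planar example can therefore be realized by identical radars watching one distant target.

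For $\Lambda=1$, Theorems 1 and 2 show that the worst-case value of $\gamma^{\rm sch}/\gamma^{\rm prod}$ is $(1+o(1))\Gamma_n$. They also locate a sharp transition in static scenes. When $\gamma_{\min}\le(1-\eta)\gamma^{\rm sch}/\Gamma_n$, the relative duality gap tends to zero for every placement. When $(1+\eta)\gamma^{\rm sch}/\Gamma_n<\gamma_{\min}\le\gamma^{\rm sch}$, the primal problem can be infeasible although its dual value is finite.

### D. Sum-of-SINRs Maximization

The obstruction in Theorem 2 comes from having to serve every radar. A sum objective allows weak radars to be switched off, which removes the dependence on $n$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that $0<h_-\le h_i(s^i)(1+R_i^2)^2\le h_+$ for all $i$ and $s^i$. For every scheduler $\Pi$, there is a local on-off product policy $\pi$ with $J_{c^i}(\pi)\le J_{c^i}(\Pi)$ for all $i$ and

$$
\sum_iJ_{r^i}(\pi)\ge\frac{h_-}{1024\,h_+(\Lambda+\beta)}\sum_iJ_{r^i}(\Pi).
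$$

*Proof.* Take $\delta=1$ and condition on $z$, so that $b_i=(1+R_i^2)^{-1}$. Define $\mu$ as in the proof of Theorem 1(i), and put $W=\sum_ib_i^2\mu_i$. The scheduler earns at most $2h_+W$, so we may assume $W>0$.

Lemma 1(ii) gives $\sum_{b_i\ge r}\mu_i\le4/r$, and hence

$$
\sum_{b_i<W/16}b_i^2\mu_i\le\int_0^{W/16}2r\cdot\frac4r\,dr=\frac W2.
$$

Let $\mu'$ be the restriction of $\mu$ to $\{i:b_i\ge W/16\}$, and let $W'=\sum_ib_i^2\mu_i'$. Then $W'\ge W/2$ and $\sum_ib_i\mu_i'\le16$.

The triangle inequality gives $b_j^{-1}\le2b_i^{-1}+2K_{ij}^{-1}$, that is, $b_iK_{ij}\le2b_jK_{ij}+2b_ib_j$. Since $\mu'$ is admissible,

$$
\sum_{i,j}b_i^2\mu_i'K_{ij}\mu_j'\le2\sum_{i,j}b_i\mu_i'K_{ij}b_j\mu_j'+32W'\le34W'.
$$

Let each radar transmit with probability $p_i=\mu_i'/16$, which does not increase its average power. Under the weights $b_i^2\mu_i'/W'$, the mean of $(\widetilde Kp)_i$ is at most $3\Lambda+\beta$. By Lemma 4(i) and Jensen's inequality, the policy earns at least

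$$
\frac{h_-W'}{64(1+3\Lambda+\beta)}\ge\frac{h_-W}{512(\Lambda+\beta)}.
$$

Averaging over $z$ completes the proof. ∎

## IV. Algorithms

The policy of Theorem 1 runs without communication, but its construction uses knowledge of the model. In a static scene, a standard iteration avoids this. It is the Foschini-Miljanic update [13] applied to duty cycles, as has been done for ALOHA [14], and the monotonicity argument below is that of Yates [15].

**Algorithm 1: Duty Cycle Control at Radar $i$**

1. Initialize $p_i=\gamma_{\min}/h_i$.
2. If $p_i>1$, report infeasibility and stop.
3. Transmit at full power with probability $p_i$ in each slot, and measure the average SINR $J_{r^i}$.
4. Update $p_i\leftarrow p_i\gamma_{\min}/J_{r^i}$ and return to step 2.

**Theorem 4.** Consider a static scene in which $(P^{\min})$ is feasible over product policies. With exact averages and synchronous updates, Algorithm 1 converges to a globally optimal product policy.

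*Proof.* By the on-off reduction, it suffices to consider duty cycle vectors. The function $\phi_i(p)=\mathbb E(1+I_i)^{-1}$ is positive, continuous and nonincreasing on $[0,1]^{\mathcal N}$. Hence $F_i(p)=\gamma_{\min}/(h_i\phi_i(p))$ is continuous and nondecreasing. The SINR constraints read $p\ge F(p)$, and the iterates are $F(0),F(F(0)),\dots$.

By induction, the iterates are nondecreasing and lie below every feasible vector. Their limit is a fixed point of $F$, so it meets the thresholds. It lies below every feasible vector, so it meets the budgets and minimizes total power. ∎

By Theorem 1(ii), for large $n$ and $\gamma_{\min}\le(1-\eta)\gamma^{\rm sch}/(\Lambda\Gamma_n)$, Algorithm 1 therefore comes within a factor $1+\eta$ of the least power that any scheduler can use.

## V. Conclusion

We have determined, to leading order, how much average SINR a radar network can lose by randomizing independently. The loss is bounded on a line, grows extremely slowly in the plane, and is nearly logarithmic in space. The results are asymptotic, and the leading constants should not be read as estimates for networks of practical size.

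Our lower bounds use static scenes and closely spaced radars. They do not apply when the radars share randomness, which a moving target can supply. It remains open how the worst-case loss decreases with the number of shared random bits, and how many samples are needed to learn the policies of Theorem 1 when the target moves.
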